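# No Gain Function Makes Standard NDCG Separate Noisy Ranking Models in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a ranking measure that has no model-dependent limit, as the number $n$ of documents grows, can be repaired by redesigning its gain function. With finitely many relevance levels, the gain is known not to affect the type of convergence. We allow arbitrary label scales and obtain three results.

(i) With unbounded labels the gain does matter. For linear models on a Gaussian example, one of the two usual gains gives a model-dependent limit to normalized top-$k$ measures, to polynomial discounts, and to the discount $1/\log^b(r+1)$ for every $0<b<1$.

(ii) For $b\ge1$, which includes standard NDCG, no gain can do this for *noisy* models. Roughly, a model is noisy if it places a document at true top fraction $q$ no higher than top fraction $q^v$, for some $v<1$. Any two noisy models that converge have the same limit.

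(iii) For every gain, the expected gap in standard NDCG between two noisy models is $O(1/\log\log n)$ for infinitely many $n$. When each model has a well-defined exponent, we find the best constant and an explicit gain that attains it.

## 1. Introduction

Ranking models for Web search are chosen on small benchmarks and then applied to far larger collections. A ranking measure should therefore keep its meaning as the collection grows. A measure in the NDCG family (Järvelin and Kekäläinen, 2002) has two parts that a designer can change: a discount for each position and a gain for each relevance label.

He et al. (n.d.) proposed to judge a measure by its limit as the number $n$ of documents tends to infinity. They found that top-$k$ measures need not converge, that standard NDCG converges to 1 for all models, and that polynomial discounts give model-dependent limits. Their Theorem 10 states that, with finitely many relevance levels, the gain has no effect on this classification. Wang et al. (2013) later showed that standard NDCG can order two models consistently even though their gap vanishes. They also work with a finite label set, where the gap is $O_P(1/\log n)$.

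However, relevance is not always recorded on a short scale. Click counts have no natural upper bound, and neither do magnitude judgments (Maddalena et al., 2017). Gains have been tuned empirically for stability (Kanoulas and Aslam, 2009), and tail models have been used to extrapolate retrieval scores to large collections (Meivar and Avidan, 2026). To our knowledge, it has not been determined what an unrestricted gain can do for convergence. In particular, one might hope to keep the familiar logarithmic discount and obtain a useful limit by giving enough weight to rare, highly relevant documents.

We answer this question for noisy models. This class is defined in Section 3. It contains every model with continuously distributed scores when the label set is finite, and it contains the imperfect linear models of our Gaussian example. The findings are as follows.

(1) *A lower bound.* For the discount $1/\log^b(r+1)$ with $b\ge1$, no gain gives two noisy models different limits. Their expected gap drops to $O(1/\log\log n)$ somewhere in every sufficiently late range $n_0\le n\le\lceil\exp(\log^3n_0)\rceil$. The bound is uniform over all gains and needs no moment or regularity condition on them.

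(2) *An optimal gain.* For standard NDCG and models with exponents $\theta'<\theta$, called fidelities, the best gap that a gain can sustain is
$$\frac{1+o(1)}{\log\log n}\,\log\frac{1-\theta'}{1-\theta}.$$

(3) *A sharp threshold.* For every $0<b<1$, the usual gain $2^y-1$ gives a model-dependent limit in the Gaussian example. The linear gain does the same for normalized top-$k$ measures and polynomial discounts. Thus both slower and faster discounts can succeed where the standard discount cannot.

We borrow two ideas from extreme value theory. Fidelity is a version of the slope parameter in the conditional model of Heffernan and Tawn (2004), whose Gaussian value $\rho^2$ is known. The top-$k$ limit in (3) rests on the classical behavior of Gaussian concomitants of order statistics (David and Galambos, 1974). The main contributions here are (1), (2) and the threshold at $b=1$.

Section 2 defines the measures and Section 3 defines convergence and noisy models. Section 4 presents the results and Section 5 concludes. The lemmas are proved in the Appendix.

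## 2. Ranking Measures

Let $S_n$ consist of $n$ i.i.d. documents with features $X_i$ and real labels $Y_i$. A ranking model $f$ sorts them by decreasing score, and $f(X)$ is assumed to have a continuous distribution. If document $i$ receives position $R_i$, then
$$M(f,S_n)=\frac1{N_n}\sum_{i=1}^nG(Y_i)D(R_i).$$
The gain $G\ge0$ is nondecreasing. The discount $D\ge0$ is nonincreasing, with $D(1)>0$. The normalizer $N_n$ is the largest value of the sum over all orderings, and $0/0=0$. We write $F(m)=\sum_{r\le m}D(r)$. Logarithms are natural.

He et al. consider three types of discounts:

- **Type 1** discounts are $o(r^{-1-\epsilon})$ for some $\epsilon>0$, as in NDCG@$k$. They are summable.
- **Type 2** discounts are $\Omega(r^{-\epsilon})$ for every $\epsilon>0$.
- **Type 3** discounts are $\Theta(r^{-\alpha})$ with $0<\alpha\le1$.

Within Type 2 we study the family
$$D_b(r)=\frac1{\log^b(r+1)},\qquad b>0.$$
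*Standard NDCG* means the measure with discount $D_1$.

To compare label scales on the same documents, we give each document a *relevance height* $A$, where $e^{-A}$ is the fraction of the population that is more relevant. Thus $A$ is a standard exponential variable and $Y$ is a nondecreasing function of $A$. Every real label has such a representation, since ties can be broken at random.

Choosing a label scale and a gain now amounts to choosing a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $G(Y)=g(A)$. We call $g$ the *gain profile* and put
$$w(a)=g(a)e^{-a}.$$
Our constructions use the *halving labels* $Y=\lfloor A/\log2\rfloor$, for which each grade is half as frequent as the grade below it.

## 3. Convergence and Noisy Models

We use the notion of convergence of He et al.

**Definition 1** *A model $f$ converges with respect to $M$ if $M(f,S_n)$ tends in probability to a constant, denoted $M(f)$.*

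He et al. ask for convergence of all models. For $D_b$, this requirement already forces a trivial limit, because a model may behave differently at different heights.

**Proposition 2** *Let $D=D_b$ with $b>0$, let $g$ not be identically zero, and suppose $A$ is one of the features. If every model converges, then every limit is 1.*

**Proof** The model $f^-=-A$ gives the worst ordering, so it suffices to show $M(f^-)=1$. We choose $0=a_1<a_2<\cdots\to\infty$ and $n_1<n_2<\cdots$, and set $f=(-1)^jA$ when $A\in[a_j,a_{j+1})$.

We have $F(n)-nD(n)=o(nD(n))$ and $N_n\ge D(n)\sum_i g(A_i)$. Given $a_j$, the law of large numbers lets us choose $n_j$ so that
$$g(a_j)\big(F(n_j)-n_jD(n_j)\big)\le N_{n_j}/j\quad\text{and}\quad N_{n_j}>0$$
with probability at least $1-1/j$. Then choose $a_{j+1}$ with $n_je^{-a_{j+1}}\le1/j$.

With probability at least $1-2/j$, the display holds and no height in $S_{n_j}$ reaches $a_{j+1}$. The documents with $A_i\ge a_j$ then occupy their ideal positions if $j$ is even, and their positions under $f^-$ if $j$ is odd. Reordering the others changes $M$ by at most $1/j$. Even $j$ give $M(f)=1$ and odd $j$ give $M(f)=M(f^-)$. ■

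We therefore ask for less: a model-dependent limit on a natural class of models. An impossibility result for this weaker goal must hold for a fixed pair of models, even when the gain is designed with that pair in mind.

Let $P_f(s)=P(f(X)>s)$. The *score height* $B=-\log P_f(f(X))$ is also standard exponential. A perfect model has $B=A$.

**Definition 3** *Let $0\le u\le v<1$. A model is* confined to $[u,v]$ *if, for some constant $C$,*
$$P\big(B\notin[uA,vA]\ \big|\ A\big)\le C/A\quad\text{almost surely}.$$
*It is* noisy *if it is confined to $[0,v]$ for some $v<1$. It has* fidelity $\theta\in[0,1)$ *if it is confined to $[\max(\theta-\epsilon,0),\theta+\epsilon]$ for all small $\epsilon>0$.*

These are properties of the pair $(A,B)$ and do not involve $g$. We give two examples.

**Finite label sets.** Suppose the top label has probability $p>0$ and ties in relevance are broken independently of $X$. For $A>\log(1/p)$ we have $P(B>\epsilon A\mid A)\le e^{-\epsilon A}/p$. Hence every model is noisy.

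**The Gaussian example.** Let the features and a latent relevance $U\sim N(0,1)$ be jointly Gaussian. Put $A=\psi(U)$, where $\psi(z)=-\log P(U>z)$. Consider a linear model whose correlation with $U$ is $\rho\in[0,1)$. Its standardized score is $V=\rho U+\sqrt{1-\rho^2}\,\xi$, with $\xi$ standard normal and independent of $U$, and $B=\psi(V)$.

The usual Gaussian tail bounds give $0\le\psi(z)-z_+^2/2\le C(1+z_+)$. Since $|V_+-\rho U_+|\le|\xi|$ and $U_+\le\sqrt{2A}$, we get
$$|B-\rho^2A|\le C(1+\xi^2)(1+\sqrt A).\tag{1}$$
By Chebyshev's inequality, the model has fidelity $\rho^2$. By symmetry, (1) also holds with $A$ and $B$ exchanged and with $\xi$ replaced by a standard normal variable independent of $B$.

## 4. Main Results

Section 4.1 treats arbitrary gains and proves matching bounds. Section 4.2 computes the limits for the two usual gains.

### 4.1 Results for Arbitrary Gain Functions

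#### 4.1.1 The Lower Bound

Define
$$K_b(u,v)=\int_0^1\Big[(1-vx)^{-b}-(1-ux)^{-b}\Big]\frac{dx}x,\qquad\text{so that}\quad K_1(u,v)=\log\frac{1-u}{1-v}.$$

**Theorem 4** *Let $D=D_b$ with $b\ge1$, and let $f,f'$ be confined to $[u,v]$. For every $\delta>0$ there is $n_*$ with the following property. For every gain profile $g$ and every integer $n_0\ge n_*$, some $n$ with $n_0\le n\le\lceil\exp(\log^3n_0)\rceil$ satisfies*
$$\mathbf E\,|M(f,S_n)-M(f',S_n)|\le\frac{K_b(u,v)+\delta}{\log\log n}.$$

The proof uses three lemmas. From now on $t$ is a sufficiently large real number, and
$$n=\lceil e^t\rceil,\qquad h=3\log t,\qquad\tau=\tau(t)=t-h,\qquad\bar A_i=\min(A_i,\tau).$$
Let $r_i$ be the position of document $i$ when the documents are sorted by decreasing $A_i$. The first lemma collects standard facts about order statistics.

**Lemma 5** *On an event $\Omega_A$ of probability at least $1-2/t$, the following hold.*

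*(a) All $A_i$ are at most $t+h$, and $(1+O(1/t))t^3$ of them exceed $\tau$.*

*(b) If $A_i\le\tau$, then $\log(r_i+1)=t-A_i+O(1/t)$.*

*(c) For every nondecreasing $\phi:[0,\tau]\to[0,\infty)$, the sum $\sum_i\phi(\bar A_i)$ lies within a factor $1\pm1/t$ of*
$$n\Big[\int_0^\tau\phi(a)e^{-a}da+\phi(\tau)e^{-\tau}\Big].$$

*Moreover, $\Gamma=\max_ir_ie^{A_i}/n$ is $O_P(1)$. Statements (a)–(c) also hold for $(B_i,R_i)$, on an event $\Omega_B$ with the same probability bound.*

The second lemma reduces the measure to the deterministic quantities
$$p_s=\int_0^\tau\frac{w(a)}{(t-sa)^b}\,da,\qquad0\le s\le1.$$
Write $T=\sum_{i:A_i>\tau}g(A_i)D(r_i)$ for the part of $N_n$ due to the highest documents.

**Lemma 6** *Let $D=D_b$ with $b>0$, and let $f$ be confined to $[u,v]$. There are constants $C,c>0$ and a threshold for $t$, all independent of $g$, beyond which the following hold.*

*(i) On $\Omega_A$, we have $(1-C/t)\,np_1\le N_n\le(1+C/t)\,np_1+CT$.*

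*(ii) With probability at least $1-Ct^{-c}$,*
$$\frac{np_u}{N_n}-Ct^{-c}\le M(f,S_n)\le\frac{np_v}{N_n}+Ct^{-c}.$$

The third lemma contains the obstruction. Gain placed at height $a$ helps to separate models when $\log n$ is a constant multiple of $a$. But when $\log n$ is only slightly above $a$, the same gain inflates the normalizer. Averaging over $\log n$ compares these two effects.

**Lemma 7** *Let $k$ be continuous on $[0,1]$ with $0\le k(x)\le\kappa x$, and let $K'>K=\int_0^1k(x)\,dx/x$. For all sufficiently large $t_0$ and every locally integrable $w\ge0$, some $t\in[t_0,t_0^3]$ satisfies*
$$\int_0^{\tau(t)}w(a)\frac{k(a/t)}t\,da\le\frac{K'}{\log t}\int_0^{\tau(t)}\frac{w(a)}{t-a}\,da.$$
*The threshold for $t_0$ does not depend on $w$.*

**Proof of Theorem 4** Take $k(x)=(1-vx)^{-b}-(1-ux)^{-b}$. Since $b\ge1$,
$$p_v-p_u=t^{1-b}\int_0^\tau w(a)\frac{k(a/t)}t\,da,\qquad p_1\ge t^{1-b}\int_0^\tau\frac{w(a)}{t-a}\,da.$$
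Apply Lemma 7 with $t_0=\log n_0$ and $K'=K_b(u,v)+\delta/2$. It gives $t\in[t_0,t_0^3]$ with $p_v-p_u\le K'p_1/\log t$.

Now apply Lemma 6 to both models at $n=\lceil e^t\rceil$. With probability $1-O(t^{-c})$,
$$|M(f,S_n)-M(f',S_n)|\le\frac{n(p_v-p_u)}{N_n}+O(t^{-c})\le\frac{K'}{\log t}+O(t^{-c}),$$
where we may assume $c\le1$. The difference never exceeds 1, so the same bound holds in expectation. All constants are independent of $g$, and $\log t\sim\log\log n$. The theorem follows. ■

**Corollary 8** *Fix any gain profile.*

*(1) If $D=D_b$ with $b\ge1$, all noisy models that converge have the same limit.*

*(2) For standard NDCG and models $f,f'$ of fidelities $\theta\ge\theta'$,*
$$\liminf_{n\to\infty}\ (\log\log n)\,\mathbf E\,|M(f,S_n)-M(f',S_n)|\le\log\frac{1-\theta'}{1-\theta}.$$

**Proof** In (1), two noisy models are confined to a common interval $[0,v]$. If both converge, their expected gap tends to $|M(f)-M(f')|$, which must be zero by Theorem 4. In (2), take $u=\max(\theta'-\epsilon,0)$ and $v=\theta+\epsilon$, and let $\epsilon,\delta\to0$. ■

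**Remark:** The range of sizes in Theorem 4 cannot be replaced by a single size. Given $n$, take $b=1$ and the binary profile $g(a)=\mathbf 1\{a>t/2\}$. Then $p_s\sim e^{-t/2}/(t-st/2)$ and $T=O_P(t^3)$. By Lemma 6, a model of fidelity $\theta$ scores $1/(2-\theta)+o_P(1)$. So a gain tuned to one collection size does separate models. The theorem says that no gain keeps doing so as the collection grows.

#### 4.1.2 An Optimal Gain Function

Both the rate and the constant in Corollary 8(2) are attained, by a gain that does not depend on the models.

**Theorem 9** *Use standard NDCG with the halving labels and the increasing gain*
$$G^*(y)=(2^y-1)\,\frac{\exp\sqrt{\log(y+2)}}{y+2}.$$
*If $f,f'$ have fidelities $\theta>\theta'$, then*
$$(\log\log n)\big(M(f,S_n)-M(f',S_n)\big)\xrightarrow[n\to\infty]{p}\log\frac{1-\theta'}{1-\theta}.$$

**Proof** Put $\ell(a)=\exp\sqrt{\log a}$ for $a\ge1$. Fix $0\le u<v<1$ and let $k(x)=(v-u)x/((1-ux)(1-vx))$. Then $p_v-p_u$ and $p_1$ are the integrals of $w$ over $[0,\tau]$ against the kernels $k(a/t)/t$ and $1/(t-a)$.

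The integral of $w$ over the cell $[j\log2,(j+1)\log2)$ is $2^{-j-1}G^*(j)\sim\ell(j)/(2j)$. The function $\ell(a)/(2a)$ has asymptotically the same cell integrals. Within cell $j$, the two kernels vary by factors $1+O(1/j)$ and $1+O(1/h)$. Any fixed number of initial cells, together with the last partial cell, contribute $O(\ell(t)/t^2)$ and $O(\ell(t)/t)$ respectively. These amounts are negligible in what follows, so we may replace $w(a)$ by $\ell(a)/(2a)$ on $[1,\tau]$.

For $1/t\le x\le1$ we have $\ell(tx)/\ell(t)\le1$, and this ratio tends to 1 for each fixed $x>0$. Dominated convergence gives
$$p_v-p_u\sim\frac1{2t}\int_{1/t}^{\tau/t}\ell(tx)\frac{k(x)}x\,dx\sim\frac{\ell(t)}{2t}K_1(u,v).$$
Also,
$$p_1\sim\frac1{2t}\int_1^\tau\ell(a)\Big(\frac1a+\frac1{t-a}\Big)da\sim\frac{\ell(t)\log t}{2t}.$$
Indeed, the first term integrates to at most $2\ell(t)\sqrt{\log t}$. The second gives $O(\ell(t))$ on $[1,t/2]$ and $(1+o(1))\ell(t)\log(t/(2h))$ on $[t/2,\tau]$.

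Next, $g(A_i)=w(A_i)e^{A_i}\le w(A_i)\Gamma n/r_i$. Hence, for any profile and discount, on $\Omega_A$ we have
$$T\le\Gamma n\Big(\sup_{\tau\le a\le t+h}w(a)\Big)\sum_{r\le2t^3}\frac{D(r)}r.\tag{2}$$
Here this is $O_P(n\ell(t)t^{-1}\log\log t)=o_P(np_1)$. Lemma 6(i) gives $N_n/(np_1)\to1$ in probability, and so
$$(\log t)\,\frac{n(p_v-p_u)}{N_n}\xrightarrow{p}K_1(u,v).$$
By Lemma 6(ii), the scaled gap lies between $K_1(\theta'+\epsilon,\theta-\epsilon)-o_P(1)$ and $K_1(\max(\theta'-\epsilon,0),\theta+\epsilon)+o_P(1)$. Let $\epsilon\to0$. ■

**Remark:** In the Gaussian example, the mutual information between the score and the latent relevance is $-\frac12\log(1-\rho^2)$. The optimal constant is therefore exactly twice the difference between the mutual informations of the two models.

### 4.2 Results for the Linear and Exponential Gain Functions

We now show that the condition $b\ge1$ in Theorem 4 is sharp, and that the lower bound does not extend to Types 1 and 3.

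**Theorem 10** *In the Gaussian example with halving labels, every linear model with correlation $\rho\in[0,1)$ converges, with the following limits.*

| Discount | $G(y)=y$ | $G(y)=2^y-1$ |
|---|---|---|
| summable (including Type 1), or $1/r$ | $\rho^2$ | $0$ |
| $r^{-\alpha}$, $0<\alpha<1$ | $\mathbf E[Ye^{\alpha B}]\,/\,\mathbf E[Ye^{\alpha A}]$ | $0$ |
| $D_b$, $b\ge1$ | $1$ | $0$ |
| $D_b$, $0<b<1$ | $1$ | $\big(1-(1-\rho^2)^{1-b}\big)/\rho^2$ |

*The last entry equals $1-b$ at $\rho=0$. The three entries that involve the model are strictly increasing in $\rho$. The second column holds, with halving labels, for every model of fidelity $\theta$, with $\theta$ in place of $\rho^2$.*

**Proof** We begin with the exponential gain. Here $w\le1$, and $w(a)+e^{-a}$ is periodic with some mean $\mu>0$.

*The discounts $D_b$ with $b\le1$.* The primitive of $w-\mu$ is bounded, and $(t-sa)^{-b}$ is monotone and at most 1 on $[0,\tau]$. Integration by parts gives
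$$p_s=\mu\int_0^\tau(t-sa)^{-b}da+O(1).$$
If $b<1$, then $p_s\sim\mu t^{1-b}\int_0^1(1-sx)^{-b}dx$ for each $s\in[0,1]$. By (2), $T=O_P(n\log t)=o_P(np_1)$. Applying Lemma 6 with $u,v\to\theta$ yields
$$M(f)=(1-b)\int_0^1(1-\theta x)^{-b}dx.$$
This is the stated value, and it is strictly increasing in $\theta$. If $b=1$, then $p_v=O(1)$ for $v<1$ while $p_1\sim\mu\log t$. Lemma 6 gives $M(f)=0$.

*The remaining discounts.* All of them satisfy $\sum_rD(r)/r<\infty$. Fix $m$. Since $g(A_i)\le\Gamma n/r_i$, the rearrangement inequality gives
$$\sum_ig(A_i)D(R_i)\le\Gamma n\Big[\sum_{i:r_i\le m}D(R_i)+\sum_{r\ge1}\frac{D(r)}{m+r}\Big].$$
Each document with $r_i\le m$ has $A_i=t+O_P(1)$. It therefore has $B_i\le vA_i$, for a fixed $v<1$, with probability tending to 1. By Lemma 5(b), its position $R_i$ tends to infinity in probability, so the first sum is $o_P(1)$. The second sum tends to zero as $m\to\infty$. Finally, $N_n\ge D(1)(e^{\max_iA_i}/2-1)$, so $n/N_n=O_P(1)$. Hence $M(f)=0$.

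We now turn to the linear gain.

*Summable discounts and $1/r$.* Put $\Lambda=\sum_{r\le n}D(r)\log(n/r)$. In both cases $F(n)=o(\Lambda)$. The $r$-th largest of $n$ independent standard exponentials is distributed as $\sum_{j=r}^nE_j/j$, with $E_j$ independent standard exponentials. Its expected distance from $\log(n/r)$ is therefore $O(1)$. Since $Y\log2=A+O(1)$,
$$N_n\log2=\Lambda+O_P(F(n)),\qquad\sum_iB_iD(R_i)=\Lambda+O_P(F(n)).$$
The symmetric form of (1) and the Cauchy–Schwarz inequality give
$$\mathbf E\sum_iD(R_i)\,|Y_i\log2-\rho^2B_i|=O\big(F(n)+\sqrt{F(n)\Lambda}\big)=o(\Lambda).$$
Thus $M(f)=\rho^2$.

*The discount $r^{-\alpha}$.* This case extends the finite-label formula of He et al. Choose $1<q<q'<1/\alpha$, and take norms with respect to the uniform distribution on $\{1,\dots,n\}$. The vectors $((R_i/n)^{-\alpha})_i$ and $(e^{\alpha B_i})_i$ are almost surely bounded in $q'$-norm as $n$ grows. By the Glivenko–Cantelli theorem, their difference tends to zero uniformly on $\{i:B_i\le x\}$ for each $x$. The other indices have limiting proportion $e^{-x}$, so the difference tends to zero in $q$-norm.

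All moments of $Y$ are finite. Hölder's inequality and the law of large numbers now give
$$n^{\alpha-1}\sum_iY_iR_i^{-\alpha}\to\mathbf E[Ye^{\alpha B}]<\infty.$$
The same argument with $A$ in place of $B$ handles $N_n$. For monotonicity, write
$$\mathbf E[Ye^{\alpha B}]=\sum_{j\ge1}\int_0^\infty P(Y\ge j,\ e^{\alpha B}>x)\,dx.$$
For $x\le1$ the integrand does not depend on $\rho$. For $x>1$ it is a Gaussian quadrant probability, whose derivative in $\rho$ is the positive bivariate density at the corner (Plackett, 1954).

*The discounts $D_b$.* Let $\sigma_n^2=\frac1n\sum_{r\le n}(D(r)/D(n)-1)^2$. The terms with $r\le\sqrt n$ contribute $o(1)$. The other terms are bounded, and they tend to zero uniformly for $r\ge n/\log n$. So $\sigma_n\to0$. By Cauchy–Schwarz, every ordering has discounted sum $nD(n)(\mathbf EY+o_P(1))$, uniformly over orderings. Hence $M(f)=1$. ■

**Remark:** Some restriction on the models is necessary in Theorem 4. With halving labels and the exponential gain, standard NDCG tends to 0 for the models of Theorem 10, whereas it tends to 1 for a perfect model.

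### 4.3 Summary

On one distribution and one family of linear models, exchanging the two usual gains changes which discounts have model-dependent limits. The gain-independence stated by He et al. therefore does not extend to unbounded labels.

Only the third row of the table has no model-dependent entry, and Corollary 8 shows that no other gain or label scale could supply one. For the linear models of the Gaussian example, *some gain profile gives $D_b$ a model-dependent limit if and only if $0<b<1$.* At $b=1$, gain design can widen the gap from $O_P(1/\log n)$ to order $1/\log\log n$, and it cannot sustain anything larger.

## 5. Conclusion and Future Work

We have determined how far the convergence of standard NDCG on noisy models can be improved through the gain function. No gain produces different limits, and for models with a fidelity we have identified the best sustainable gap, including its constant. Lowering the exponent of the logarithm by any amount, while keeping it positive, removes the obstruction.

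Two cases are not covered. One is that of nearly perfect models, for which $B/A\to1$ on highly relevant documents. The other is that of Type 2 discounts outside the family $D_b$, such as $\exp(-\sqrt{\log r})$. We also do not claim that the rate in Theorem 4 is optimal when $b>1$.

## References

H. A. David and J. Galambos. The asymptotic theory of concomitants of order statistics. *Journal of Applied Probability*, 11(4):762–770, 1974.

D. He, L. Wang, W. Chen, and T.-Y. Liu. Convergence analysis of ranking measures for Web search. Technical report, Microsoft Research, n.d.

J. E. Heffernan and J. A. Tawn. A conditional approach for multivariate extreme values. *Journal of the Royal Statistical Society, Series B*, 66(3):497–546, 2004.

K. Järvelin and J. Kekäläinen. Cumulated gain-based evaluation of IR techniques. *ACM Transactions on Information Systems*, 20(4):422–446, 2002.

E. Kanoulas and J. A. Aslam. Empirical justification of the gain and discount function for nDCG. In *CIKM*, pages 611–620, 2009.

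E. Maddalena, S. Mizzaro, F. Scholer, and A. Turpin. On crowdsourcing relevance magnitudes for information retrieval evaluation. *ACM Transactions on Information Systems*, 35(3), 2017.

B. Meivar and S. Avidan. Web scale on a budget: Tail-aware retrieval evaluation. arXiv:2610.17986, 2026.

R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

G. R. Shorack and J. A. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.

Y. Wang, L. Wang, Y. Li, D. He, T.-Y. Liu, and W. Chen. A theoretical analysis of NDCG type ranking measures. In *COLT*, 2013. arXiv:1304.6480.

## Appendix

### A. Proof of Lemma 5

We use the standard martingale argument for empirical distributions (see Shorack and Wellner, 1986). Let $\nu(a)=\#\{i:A_i>a\}$. By memorylessness, $\nu(a)e^a/n$ is a nonnegative martingale in $a$ with mean 1. Its variance at $\tau$ is at most $e^\tau/n\le t^{-3}$. Doob's inequality gives
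$$P\Big(\sup_{a\le\tau}|\nu(a)e^a/n-1|>1/t\Big)\le1/t.$$
Also $P(\max_iA_i>t+h)\le ne^{-t-h}\le2t^{-3}$. Let $\Omega_A$ be the event that neither of these events occurs. Then (a) holds, and the bound on $\nu$ extends to its left limits.

Statement (b) follows because $r_i=\nu(A_i-)$ and $e^{t-A_i}\ge t^3$ when $A_i\le\tau$. For (c), write
$$\sum_i\phi(\bar A_i)=\int_0^\infty\#\{i:\phi(\bar A_i)>x\}\,dx.$$
Each count is identically zero or has the form $\nu(a)$ or $\nu(a-)$ for a deterministic $a\le\tau$. It is thus within a factor $1\pm1/t$ of its mean.

Finally, $\Gamma\le\sup_a\nu(a)e^a/n$, so the maximal inequality gives $P(\Gamma>x)\le1/x$. The $B_i$ are also i.i.d. standard exponential, so the same proof applies to them. ■

### B. Proof of Lemma 6

No constant in this proof depends on $g$. Put $Q=\sum_{i:A_i>\tau}g(A_i)$. On $\Omega_A$, a document with $A_i>\tau$ has $D(r_i)\ge(1-O(1/t))h^{-b}$. Together with Lemma 5(a), this gives
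$$ne^{-\tau}g(\tau)\le2Q,\qquad Q\le Ch^bT\le Ch^bN_n.\tag{3}$$

**Part (i).** If $A_i\le\tau$, then $D(r_i)=(1+O(1/t))(t-A_i)^{-b}$. With $\phi(a)=g(a)(t-a)^{-b}$, it follows that
$$(1-C/t)\sum_i\phi(\bar A_i)\le N_n\le(1+C/t)\sum_i\phi(\bar A_i)+T.$$
By Lemma 5(c), the sum is within a factor $1\pm1/t$ of $np_1+ne^{-\tau}g(\tau)h^{-b}$. The second term lies in $[0,CT]$ by (3). This proves (i).

**Part (ii).** If $N_n=0$ on $\Omega_A$, then (i) shows that every $p_s$ vanishes, and there is nothing to prove. Call document $i$ *exceptional* if it belongs to one of the sets
$$\mathcal E_1=\{i:A_i>\sqrt t,\ B_i\notin[uA_i,vA_i]\},\qquad\mathcal E_2=\{i:A_i\le\sqrt t,\ B_i>2\sqrt t\}.$$

*Step 1: exceptional documents contribute little.* Extend $F$ to $[0,\infty)$ by linear interpolation, with $F(0)=0$. It is concave and increasing, and $F(x)$ is within constant factors of $x/\log^b(x+2)$. For $0<\eta\le1$ we have $\log(m+2)\le\log(\eta m+2)+\log(1/\eta)$. Therefore
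$$F(\eta m)\le C\eta\,(1+\log(1/\eta))^bF(m)\le C'\sqrt\eta\,F(m).\tag{4}$$

Let $m_x=\#\{i:g(A_i)>x\}$ and $z_x=\#\{i\in\mathcal E_1:g(A_i)>x\}$. Then
$$N_n=\int_0^\infty F(m_x)\,dx,\qquad\sum_{i\in\mathcal E_1}g(A_i)D(R_i)\le\int_0^\infty F(z_x)\,dx.$$
Condition on $A_1,\dots,A_n$, which fixes $N_n$ and every $m_x$. By Definition 3, the conditional mean of $z_x$ is at most $\eta m_x$ with $\eta=C/\sqrt t$. Jensen's inequality and (4) bound the conditional mean of the last integral by $Ct^{-1/4}N_n$. By Markov's inequality, $\mathcal E_1$ contributes at most $t^{-1/8}N_n$ with probability at least $1-Ct^{-1/8}$.

From now on we work on the intersection of this event with $\Omega_A\cap\Omega_B$. By Lemma 5(c), $|\mathcal E_2|\le2ne^{-2\sqrt t}$, and at least $\frac12ne^{-\sqrt t}$ documents have $A_i>\sqrt t$. So $\mathcal E_2$ contributes at most $2ne^{-2\sqrt t}g(\sqrt t)D(1)$, while $N_n\ge\frac12ne^{-\sqrt t}g(\sqrt t)D(n)$. Altogether,
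$$\sum_{i\in\mathcal E_1\cup\mathcal E_2}g(A_i)D(R_i)\le Ct^{-1/8}N_n.\tag{5}$$

*Step 2: the other documents have predictable discounts.* We have $A_i-\bar A_i\le2h\le2\sqrt t$. Hence every non-exceptional document satisfies
$$u\bar A_i-2\sqrt t\le B_i\le v\bar A_i+2\sqrt t\le\tau.$$
Apply Lemma 5(b) to $(B_i,R_i)$ and use $t-v\bar A_i\ge(1-v)t$. This gives
$$(1-Ct^{-1/2})(t-u\bar A_i)^{-b}\le D(R_i)\le(1+Ct^{-1/2})(t-v\bar A_i)^{-b}.$$
For $s\in\{u,v\}$ put $H_s=\sum_ig(A_i)(t-s\bar A_i)^{-b}$. Every weight in this sum is at most $CD(n)$. So $H_s\le CN_n$, and by (5) its exceptional terms total at most $Ct^{-1/8}N_n$. Consequently
$$H_u/N_n-Ct^{-1/8}\le M(f,S_n)\le H_v/N_n+Ct^{-1/8}.$$

*Step 3: replacing sums by integrals.* Replacing $g(A_i)$ by $g(\bar A_i)$ lowers $H_s$ by at most $Ct^{-b}Q$. By Lemma 5(c), the resulting sum is within a factor $1\pm1/t$ of
$$np_s+ne^{-\tau}g(\tau)(t-s\tau)^{-b}.$$
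Using (3) and $H_s\le CN_n$, we obtain
$$|H_s-np_s|\le C\big(t^{-1}+(h/t)^b\big)N_n.$$
Part (ii) follows with $c=\min(1/8,b/2)$. ■

### C. Proof of Lemma 7

Put $t_1=t_0^3$ and
$$\varphi(a,t)=\frac{K'}{(t-a)\log t}-\frac{k(a/t)}t.$$
We show that, for every $a\ge0$,
$$\int_{\{t\in[t_0,t_1]:\ \tau(t)\ge a\}}\varphi(a,t)\,dt\ge0.\tag{6}$$
Multiplying by $w(a)$ and using Fubini's theorem then gives $\int_{t_0}^{t_1}\int_0^{\tau(t)}w(a)\varphi(a,t)\,da\,dt\ge0$. The inner integral is therefore nonnegative for some $t$, which is the claim.

The substitution $x=a/t$ gives $\int_a^\infty k(a/t)\,dt/t=K$ for $a>0$, and $k(0)=0$. So the second term of $\varphi$ subtracts at most $K$ in (6). The function $\tau$ is increasing on $[t_0,t_1]$, and the range of integration is empty if $a>\tau(t_1)$. Two cases remain.

*Case 1: $a\le\tau(t_0)$.* The range is all of $[t_0,t_1]$. The first term of $\varphi$ integrates to at least
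$$K'\int_{t_0}^{t_0^3}\frac{dt}{t\log t}=K'\log3>K.$$

*Case 2: $\tau(t_0)<a\le\tau(t_1)$.* Now $a$ is large, and the range is $[t_a,t_1]$, where $\tau(t_a)=a$. We have $t_a-a=3\log t_a\le4\log a$. Put $t'=a+a/\log^2a$, which exceeds $t_a$. For $t\in[t_a,t']$,
$$\frac{K'}{(t-a)\log t}\ge\frac{K'\log a}{2a}\ge\frac\kappa a\ge\frac{k(a/t)}t.$$
So (6) holds if $t_1\le t'$. Otherwise the first term of $\varphi$ integrates to at least
$$\frac{K'}{\log t'}\log\frac{t'-a}{t_a-a}\ge K'\,\frac{\log\big(a/(4\log^3a)\big)}{\log(2a)}.$$
The right side tends to $K'$ as $a\to\infty$, so it exceeds $K$ once $t_0$ is large. This proves (6). None of the conditions on $t_0$ involves $w$. ■
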